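# Extended supporting hyperplane algorithm with black-box disaggregation of piecewise linear convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint function that is a sum of $k$ maxima of affine functions may require exponentially many supporting hyperplanes. With one auxiliary variable for each term, the $s$ affine pieces of the terms suffice. In this paper we determine the cost of this disaggregation when the terms are hidden and only exact values and subgradients of their sum are available.

A randomized variant of the extended supporting hyperplane algorithm is shown to solve the mixed-integer problem exactly with at most $s-k+1$ MILP problems. It needs $s^{O(d)}$ evaluations if the pieces of each term are known to span an affine space of dimension at most $d$. It needs $s^{O(\log m)}$ evaluations if each term is known to have at most $m$ pieces and no two terms share a kink hyperplane or a ridge. For generic coefficients, polynomially many evaluations suffice.

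No algorithm can improve the exponents $d$ and $\log m$ by more than a constant factor. In particular, there are sums with $O(p^5)$ pieces whose minimization over $p$ binary variables takes at least $2^{p-1}-1$ evaluations.

**Keywords:** ESH; Nonsmooth MINLP; Disaggregation; Extended formulations; Oracle complexity

## 1 Introduction

The extended supporting hyperplane (ESH) algorithm [10], which goes back to Veinott [18], solves a convex MINLP problem through a sequence of MILP relaxations. Eronen, Kronqvist, Westerlund, Mäkelä and Karmitsa [7] proved that it converges also for nonsmooth functions. In their largest example, a facility layout problem, the objective is a sum of 12 absolute values. They note that this function has $2^{12}$ gradients, and they split it by hand into six constraints with four gradients each.

Such splitting, known as disaggregation, is a standard way to accelerate outer approximation. It appears in the multicut method [2] and in [8, 11, 16], and it can reduce the number of iterations from exponential to polynomial [8]. It requires access to the individual terms. Lubin et al. [12] attribute its absence from most solvers to their black-box view of the constraints, and they propose a different representation of the problem. For arbitrary black-box convex functions, the number of evaluations must indeed grow exponentially with the number of integer variables [1]. This leaves open what happens when a small disaggregated formulation exists but is not shown to the solver.

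We answer this question for sums of $k$ maxima of affine functions with $s$ pieces in total. If the terms are visible, the disaggregated method needs at most $s-k+1$ MILP problems. We attain the same bound from values and subgradients of the sum alone. The price in evaluations is as follows.

| Terms | Evaluations used | Lower bound for all algorithms |
|---|---|---|
| generic coefficients | $s^{O(1)}$ | |
| separated, at most $m$ pieces each | $s^{O(\log m)}$ | $s^{\Omega(\log m)}$ |
| arbitrary, dimension at most $d$ | $s^{O(d)}$ | $s^{\Omega(d)}$ |

Separated terms are those that share no kink hyperplane and no ridge. The upper bounds depend neither on the number of variables nor on the size of the coefficients. They assume exact arithmetic and that the algorithm is told which row applies, together with $m$ or $d$. The lower bounds hold once $s$ exceeds a fixed polynomial in $m$ or $d$, respectively. We also show that evaluations at non-integer points, which distinguish ESH from αECP in [7], are indispensable here.

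The closest earlier work concerns reconstruction from queries. Polytopes can be reconstructed with a number of probes governed by their number of faces [5], which is exponential for our functions. Sums of terms with two pieces are neural networks with one hidden layer, and they can be recovered from gradient jumps along lines under nondegeneracy assumptions [4, 14]. Coverage functions, whose terms are weighted maxima of coordinates, are recovered in [3]. An algebraic counterpart is the factorization of black-box polynomials [9].

In our setting the whole function cannot be recovered efficiently, since a piece may be active only in a tiny corner of the domain. We instead enlarge the set of evaluation points until the observations determine the disaggregated cutting plane model at those points.

Definitions and geometric tools are collected in Section 2. The algorithm is presented and analysed in Section 3. The lower bounds are proved by examples in Section 4.

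## 2 Preliminaries

Let $L\subset\mathbb R^n$, $n\ge2$, be a polytope with nonempty interior $\Omega$. If there are linear equality constraints, we work in the affine hull of $L$. We consider a function

$$f=\sum_{i=1}^k f_i,\qquad f_i(x)=\max_{a\in P_i}a(x), \tag{1}$$

where each $P_i$ is a finite set of affine functions. We call $f_i$ a *term* and the elements of $P_i$ its *pieces*. We write $s=\sum_i|P_i|$ and assume $s\ge2$.

An *evaluation* at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$. It thus gives an affine minorant of $f$ that is tight at $x$. The representation (1) is not available to the algorithm. Computations with real numbers are exact.

The following definitions describe the classes of sums we study. Pieces are regarded as points of the vector space of affine functions.

**DEFINITION 2.1.** The *dimension* of the term $f_i$ is the dimension of the affine hull of $P_i$.

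The dimension is at most $|P_i|-1$. It is at most $p+1$ if the pieces depend on only $p$ linear forms, which need not be known.

**DEFINITION 2.2.** Let $A$ be an affine subspace of codimension $j\in\{1,2\}$. Suppose that $\dim\partial f_i(x)=j$ on a nonempty relatively open subset of $A\cap\Omega$. Then $A$ is a *kink hyperplane* of $f_i$ if $j=1$, and a *ridge* of $f_i$ if $j=2$. The terms are *separated* if no two of them have a common kink hyperplane or a common ridge.

**DEFINITION 2.3.** A *$0$-prism* is a single point. A *$q$-prism* is the union of two $(q-1)$-prisms whose affine hulls are distinct translates of each other. The *prism rank* of $f_i$ is the largest $q$ such that $P_i$ contains a $q$-prism.

**LEMMA 2.4.** *The prism rank of $f_i$ is at most $\log_2|P_i|$ and at most the dimension of $f_i$. If the coefficients in (1) lie outside a certain proper algebraic set, then the terms are separated and have prism rank at most one.*

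*Proof.* A $q$-prism has $2^q$ elements and its affine hull has dimension $q$. This gives the first claim.

A common kink hyperplane or a $2$-prism gives two different pairs of pieces with proportional differences. A common ridge gives two triples of pieces, from different terms, whose differences span the same plane. Since the space of affine functions has dimension $n+1\ge3$, each of these finitely many events is confined to a proper algebraic set. □

Let $\mathcal A$ be the set of all hyperplanes of the form $\{a=a'\}$, where $a$ and $a'$ are pieces of the same term. Then $|\mathcal A|<s^2$. This set is used only in the analysis.

A *sample* is a finite set $T\subset\Omega$ whose points are drawn one after another, each from a distribution that has a density conditionally on the past.

**LEMMA 2.5.** *With probability one the following holds for $j=0,1,2$. Any $j+1$ points of a sample are affinely independent, and their convex hull meets no intersection of hyperplanes from $\mathcal A$ that has codimension greater than $j$.*

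*Proof.* We use induction on the size of the sample. Let $A$ be such an intersection, and let $S$ be the convex hull of $j$ earlier points. Then $S\cap A=\emptyset$. If the convex hull of $S$ and the new point meets $A$, the new point lies in the affine hull of $S\cup A$. This hull has dimension at most $n-1$, so the event has probability zero. Affine dependence has probability zero for the same reason. □

From now on we assume that the conclusion of Lemma 2.5 holds. At $t\in T$ each term has a unique active piece $a_i^t$, and an evaluation returns $a^t=\sum_i a_i^t$. The usual cutting plane model is $\max_{t\in T}a^t$. Our goal is to compute the *disaggregated model*

$$f_T=\sum_{i=1}^k\max_{t\in T}a_i^t,\qquad\text{which satisfies}\qquad \max_{t\in T}a^t\le f_T\le f. \tag{2}$$

A segment from $t\in T$ to $t'\in T$ crosses the hyperplanes of $\mathcal A$ one at a time. The *jump* $J_H(t,t')$ is the affine function of $f$ just after crossing $H$ minus the one just before. It is zero if $H$ is not crossed. Thus

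$$a^{t'}-a^t=\sum_{H\in\mathcal A}J_H(t,t'). \tag{3}$$

A jump of $f$ is the sum of the corresponding jumps of the terms. Each of these vanishes on $H$ and, by convexity, is either identically zero or positive at $t'$. In particular, jumps of different terms cannot cancel.

The next lemma uses the classical probing argument of [5, 6].

**LEMMA 2.6.** *Let $S\subset L$ be a segment or a triangle. The restriction of $f$ to $S$ can be computed with $O(s^4)$ evaluations. If the vertices of $S$ belong to a sample, this number of evaluations also gives all jumps between neighbouring regions of linearity, as affine functions on $\mathbb R^n$.*

*Proof.* The hyperplanes of $\mathcal A$ divide $S$ into $O(s^4)$ relatively open faces, and $f$ is affine on each face. Start by evaluating the vertices of $S$. Let $w$ be the maximum of the minorants obtained so far. As long as the subdivision of $S$ into regions of linearity of $w$ has an unevaluated vertex, evaluate it.

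A minorant obtained in a face is tight on the whole face. After that, a face of positive dimension contains no vertex of the subdivision. Hence each face is visited at most once. At termination $w=f$ at all vertices, so $w=f$ on $S$ by convexity.

Now let the vertices of $S$ belong to a sample, and let $x$ be in the relative interior of a region of linearity. Two pieces of one term that are active at $x$ would agree on all of $S$, contrary to Lemma 2.5. Thus $f$ is affine near $x$ in $\mathbb R^n$, and one further evaluation in each region gives the jumps. □

We call this procedure *scanning* $S$. A nonzero jump reveals its hyperplane as its zero set.

We also need a way to reach all regions of linearity of a sum without knowing which functions belong to the sum.

**DEFINITION 2.7.** Let $u$ be a maximum of finitely many affine functions, and let $Z$ be a relatively open convex polyhedral set. Let $a,a'$ be pieces of $u$ whose restrictions to $Z$ differ. If the set $\{x\in Z\mid u(x)=a(x)=a'(x)\}$ is nonempty and has dimension $\dim Z-1$, its relative interior is a *wall of $u$ in $Z$*.

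A *chain of length $q$* for a family $\mathcal U$ of such functions is a sequence $\Omega=Z_0\supset Z_1\supset\dots\supset Z_q$ in which each $Z_j$ is a wall of some $u\in\mathcal U$ in $Z_{j-1}$.

**LEMMA 2.8.** *Let $g$ be the sum of an affine function and the members of a finite family $\mathcal U$. Suppose that $g$ coincides with an affine function $\alpha$ on a nonempty open subset of $\Omega$. Then some chain for $\mathcal U$ ends in a set on which $g=\alpha$.*

*Proof.* The set $D=\{g=\alpha\}$ is a full-dimensional polyhedron. Take a longest chain with $\dim(D\cap Z_q)=\dim Z_q$. The chain of length zero has this property.

Suppose that $Z_q\not\subset D$. Then the boundary of $D\cap Z_q$ relative to $Z_q$ contains a polyhedral set $B\subset D$ of dimension $\dim Z_q-1$. The restriction of $g$ to $Z_q$ is not affine near any point of $B$. Thus at each point of $B$ some $u\in\mathcal U$ has two active pieces that differ on $Z_q$.

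There are finitely many choices of $u$ and of the two pieces, so one choice occurs on a subset of $B$ of the same dimension as $B$. The corresponding wall extends the chain, which is a contradiction. □

For a finite set $\mathcal B$ of hyperplanes, the *cells* of $\mathcal B$ are the components of $\Omega\setminus\bigcup\mathcal B$. Let $Z\subset\Omega$ be a relatively open convex polyhedral set of codimension $q$. A point $z\in Z$ is *regular* if every hyperplane of $\mathcal B$ through $z$ contains $Z$.

To *probe $Z$ with $\mathcal B$* means to choose a regular point $z\in Z$ and to add to the sample one random point from each cell whose closure contains $z$. The hyperplanes through $z$ form an arrangement of rank at most $q$. Hence at most $(|\mathcal B|+1)^q$ points are added. The cells, and a ball within each of them from which to draw the point, are found by linear programming, inserting one hyperplane at a time.

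## 3 The disaggregating ESH algorithm

We first give the main iteration, assuming that the model (2) can be computed. We then show how to compute it for terms of bounded dimension and for separated terms.

### 3.1 The main iteration

We study the problem

$$\min\ c^Tx\quad\text{s.t.}\quad f(x)\le0,\quad x\in L\cap Y, \tag{P}$$

where $Y$ imposes integrality on some of the variables. An objective function of the form (1) is handled by subtracting an auxiliary variable from one of its terms. Several constraints of the form (1) can be treated side by side.

A *completion procedure* enlarges a given sample $T$ and returns finite sets $B_j$ of affine functions such that, for the enlarged sample,

$$\sum_j\max_{b\in B_j}b=f_T\quad\text{on }L. \tag{4}$$

The summands in (4) need not correspond to the terms in (1). They define the relaxation

$$\min\ c^Tx\quad\text{s.t.}\quad \sum_j\mu_j\le0,\quad b(x)\le\mu_j\ \text{ for all } j \text{ and } b\in B_j,\quad x\in L\cap Y. \tag{MILP}$$

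The new variables $\mu_j$ are continuous.

**Algorithm 3.1** The disaggregating ESH algorithm

Give $x_{\rm NLP}\in L$ with $f(x_{\rm NLP})<0$. Draw a random point $t^0\in\Omega$ and set $T=\{t^0\}$.

1. Apply a completion procedure to $T$.
2. Solve (MILP). If it is infeasible, stop. Otherwise denote the solution by $x_{\rm MILP}$, and stop if $f(x_{\rm MILP})\le0$.
3. Scan $[x_{\rm NLP},x_{\rm MILP}]$ and find the point $\bar x$ with $f(\bar x)=0$.
4. Draw $y$ uniformly from a ball in $\Omega$ and scan $[\bar x,y]$. Draw $t$ uniformly from the interval of linearity that begins at $\bar x$. Add $t$ to $T$ and go to step 1.

The point $t$ lies in $\Omega$. It has a density, as is seen in polar coordinates around $\bar x$.

**THEOREM 3.1.** *Given a completion procedure, Algorithm 3.1 stops after at most $s-k+1$ MILP problems. It returns a global minimizer of (P) or correctly reports infeasibility.*

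*Proof.* By (2) and (4), (MILP) is a relaxation of (P). Hence both stopping rules are correct.

In step 4, $f$ is affine on $[\bar x,t]$, so $a^t(\bar x)=0$. Since $a^t(x_{\rm NLP})\le f(x_{\rm NLP})<0$, we obtain

$$a^t(x_{\rm MILP})>0\ge f_T(x_{\rm MILP}),$$

where $T$ is the sample before $t$ is added. Thus some piece $a_i^t$ is not active at any earlier sample point. Since $k$ of the $s$ pieces are active at $t^0$, this can happen at most $s-k$ times. □

If no inner point is available, the same proof works with $\bar x=x_{\rm MILP}$.

Completion is easy when every term has two pieces. We scan the segments $[t^0,t]$ for $t\in T$, and add to $a^{t^0}$ one function $\max\{0,J_H(t^0,t)\}$ for each hyperplane $H$ that is crossed. This is the observation behind [4, 14], and it covers the facility layout objective of [7].

With three pieces the rule can cut off feasible points. The jumps of $\max\{0,x_1,x_2\}$ along two segments may be those of the larger function $\max\{0,x_1\}+\max\{0,x_2\}$. The main task is to exclude all such overestimates with few evaluations.

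### 3.2 Terms of bounded dimension

Suppose that every term has dimension at most $d$, where $d\ge1$ is known. No other assumption is made on the terms.

For each hyperplane $H$ fix an affine function $e_H$ with zero set $H$. For a set $\mathcal H$ of hyperplanes and a linear space $E$ of affine functions, write $\mathcal H_E=\{H\in\mathcal H\mid e_H\in E\}$.

**Algorithm 3.2** Completion for terms of dimension at most $d$

1. Scan all segments between points of $T$. Let $\mathcal H$ be the set of hyperplanes on which a nonzero jump is found.
2. Probe with $\mathcal H$ every nonempty set $\Omega\cap H_1\cap\dots\cap H_q$, where $0\le q\le d$ and $H_j\in\mathcal H$.
3. Repeat step 1 for the enlarged sample. If $\mathcal H$ has grown, go to step 2.
4. For each space $E$ spanned by at most $d$ of the functions $e_H$, $H\in\mathcal H$, and each cell $C$ of $\mathcal H_E$, find an affine function $b_{E,C}$ so that the following conditions hold.
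   - (a) If $H$ is the only hyperplane of $\mathcal H_E$ between $C$ and $C'$, then $b_{E,C'}-b_{E,C}$ is a multiple of $e_H$ that is nonnegative on $C'$.
   - (b) For each $t\in T$ we have $\sum_E b_{E,C_E(t)}=a^t$, where $C_E(t)$ is the cell of $\mathcal H_E$ containing $t$.

   Return $\sum_E\max_C b_{E,C}$.

Step 4 is a linear feasibility problem. We shall show that it has a solution that gives $f_T$, and that all solutions give the same function. The second fact follows from the next lemma, which is in the spirit of the degree filtration of Varchenko and Gelfand [17].

**LEMMA 3.2.** *Let $\varphi=\sum_j\varphi_j$ be a vector-valued function on the cells of a finite set $\mathcal H$ of hyperplanes. Suppose that each $\varphi_j$ depends only on the signs of a family of functions $e_H$ that spans a space of dimension at most $d$. Suppose also that each nonempty set $\Omega\cap H_1\cap\dots\cap H_q$, with $0\le q\le d$ and $H_j\in\mathcal H$, contains a point $z$ such that $\varphi$ vanishes on all cells whose closure contains $z$. Then $\varphi=0$.*

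*Proof.* We use induction on $d$, allowing $\Omega$ to be any nonempty open convex set in an affine space. For $d=0$ the function $\varphi$ is constant and vanishes on some cell.

Let $d\ge1$ and let $H\in\mathcal H$ meet $\Omega$. The other hyperplanes divide $\Omega\cap H$ into cells. Each of these lies between two cells $C^+$ and $C^-$ of $\mathcal H$, labelled by the sign of $e_H$. Assign to it the values

$$\psi_j=\varphi_j(C^+)-\varphi_j(C^-),\qquad \psi=\sum_j\psi_j.$$

If $e_H$ is not in the family of $\varphi_j$, then $\psi_j=0$. Otherwise $\psi_j$ depends only on the signs of the restrictions of this family to $H$, and these span a space of dimension at most $d-1$.

The assumption on the points $z$ passes from $\varphi$ to $\psi$, with $d-1$ in place of $d$. Hence $\psi=0$ by induction. Thus $\varphi$ does not change across any hyperplane. It is constant, and the case $q=0$ shows that it is zero. □

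**THEOREM 3.3.** *If all terms have dimension at most $d$, then Algorithm 3.2 is a completion procedure.*

*Proof.* The loop ends because $\mathcal H\subset\mathcal A$. Consider the final $\mathcal H$ and $T$.

We first show that every cell $C$ of every $\mathcal H_E$ contains a point of $T$. Apply Lemma 2.8 to the functions $|e_H|$, $H\in\mathcal H_E$, and to the affine function that equals their sum on $C$. We obtain a set $Z=\Omega\cap H_1\cap\dots\cap H_q$ of codimension $q$ in the closure of $C$. The functions $e_{H_1},\dots,e_{H_q}$ are linearly independent, so $q\le d$ and $Z$ was probed. One of the cells of $\mathcal H$ at the probed point lies in $C$, which proves the claim.

Next, condition (a) implies that

$$\max_{C'}b_{E,C'}=b_{E,C}\quad\text{on }C. \tag{5}$$

Indeed, let $x\in C$ and follow a segment from a generic point of $C'$ to $x$. Each crossing adds a function that is nonnegative at $x$.

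We now construct a solution. Fix a term $f_i$. Let $E$ be spanned by those $e_H$, $H\in\mathcal H$, that lie in the linear span of $P_i-P_i$. Then $\dim E\le d$.

Jumps do not cancel, so every nonzero jump of $f_i$ between two points of $T$ takes place on a hyperplane of $\mathcal H_E$. Consequently $a_i^t$ depends only on the cell $C_E(t)$. Since every cell contains a sample point, this assigns a piece of $f_i$ to each cell, and the assignment satisfies (a).

Add the assignments of terms that have the same $E$, and use zero for the remaining spaces. This gives a solution of (a) and (b). By (5), the returned function for this solution equals $f_T$ on every cell of $\mathcal H$.

Finally, let $b$ and $b'$ be any two solutions. On the cells of $\mathcal H$ consider

$$\varphi=\sum_E\bigl(b_{E,C_E}-b'_{E,C_E}\bigr),$$

where $C_E$ is the cell of $\mathcal H_E$ containing the given cell. By (b), $\varphi$ vanishes on every cell that contains a sample point. Step 2 and Lemma 3.2 give $\varphi=0$. By (5) and continuity, every solution therefore returns $f_T$ on $L$. □

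### 3.3 Separated terms

A generic term with $m$ pieces has dimension $\min\{m-1,n+1\}$, so the previous procedure may be very expensive. We now replace the dimension by the prism rank. Suppose that the terms are separated and have prism rank at most $r$, where $r\ge1$ is known.

The argument has three parts. We collect the observed hyperplanes into groups, each of which lies within one term. We show that each group defines a convex function. We then show that these functions add up to $f_T$, even though we never learn which groups belong to the same term.

Scan all segments $[t^0,t]$ and all triangles with vertices $t^0,t,t'$, where $t,t'\in T$. Let $\mathcal H$ be the set of hyperplanes on which a nonzero jump is found. Each $H\in\mathcal H$ is a kink hyperplane of exactly one term, which we call its *owner*. All jumps across $H$ come from the owner.

Let $v$ be an interior vertex of the subdivision of a scanned triangle. Walk around $v$ along a small positively oriented loop in the triangle. Let $\sigma_H(v)$ be the sum of the jumps across $H$ met on this loop. Since the loop is closed,

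$$\sum_{H\in\mathcal H}\sigma_H(v)=0. \tag{6}$$

We *link* all hyperplanes $H$ with $\sigma_H(v)\ne0$ to one another. The connected components formed by the links from all vertices of all scanned triangles are called *groups*. Identity (6) is the closing condition for two-dimensional faces that is familiar from the theory of Minkowski summands [13, 15].

For a group $G$ define

$$a_G^t=\sum_{H\in G}J_H(t^0,t),\qquad A_G=\{a_G^t\mid t\in T\},\qquad u_G=\max_{a\in A_G}a.$$

**LEMMA 3.4.** *All hyperplanes of a group $G$ have the same owner. Moreover, for all $t,t'\in T$,*

$$a_G^{t'}-a_G^t=\sum_{H\in G}J_H(t,t'). \tag{7}$$

*Proof.* Let $v$ be an interior vertex as above. By Lemma 2.5, the hyperplanes of $\mathcal A$ through $v$ intersect in an affine subspace $A$ of codimension two. The sets of active pieces are constant on $A$ near $v$, and $\dim\partial f_i(v)\le2$ for every $i$.

If $\dim\partial f_i(v)\le1$, then near $v$ the term $f_i$ is a maximum of at most two affine functions. In that case $\sigma_H(v)=0$ for every $H$ owned by $f_i$. Hence $\sigma_H(v)\ne0$ implies that $A$ is a ridge of the owner of $H$. At most one term has this ridge, so linked hyperplanes have the same owner.

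All nonzero summands of (6) belong to a single group. Therefore $\sum_{H\in G}\sigma_H(v)=0$ for every $G$ and $v$.

If $H$ meets a scanned triangle, it does so in a chord. The jump across this chord is piecewise constant, and $\sigma_H(v)$ is its change at $v$. By telescoping, the jumps across $H$ met along the boundary of the triangle add up to $\sum_v\sigma_H(v)$. Summing over $H\in G$ for the triangle with vertices $t^0,t,t'$ gives (7). If two of these points coincide, (7) is immediate. □

Let $\mathcal G_i$ be the set of groups owned by $f_i$, and put

$$g_i=a_i^{t^0}+\sum_{G\in\mathcal G_i}u_G.$$

The algorithm does not know the functions $g_i$, but it knows their sum.

**LEMMA 3.5.** *For each $t\in T$ we have $g_i=a_i^t$ near $t$. If $G\in\mathcal G_i$, then $a_i^t=a_i^{t'}$ implies $a_G^t=a_G^{t'}$. In particular, $|A_G|\le|P_i|$.*

*Proof.* By (7), the difference $a_G^t-a_G^{t'}$ is identically zero or positive at $t$. Thus $u_G=a_G^t$ near $t$. Adding up the jumps of $f_i$ along $[t^0,t]$ gives

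$$\sum_{G\in\mathcal G_i}a_G^t=a_i^t-a_i^{t^0},$$

which proves the first claim.

If $a_i^t=a_i^{t'}$, then $f_i$ has no jump on $[t,t']$. The second claim now follows from (7). □

**Algorithm 3.3** Completion for separated terms of prism rank at most $r$

1. Scan the segments and triangles described above. Compute $\mathcal H$, the groups and the sets $A_G$.
2. Let $\mathcal B$ consist of all hyperplanes $\{a=a'\}$, where $a,a'\in A_G$ for some group $G$. Probe with $\mathcal B$ the last set of every chain of length at most $r+1$ for the family of all functions $u_G$.
3. Repeat step 1 for the enlarged sample. If $\mathcal H$, the groups or the sets $A_G$ have changed, go to step 2.
4. Return $a^{t^0}+\sum_G u_G$.

In the next two results we consider the state at step 4. The functions $u_G$ are then the ones that were used in the last round of probes.

**LEMMA 3.6.** *Every chain for the family $\{u_G\mid G\in\mathcal G_i\}$ has length at most $r$.*

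*Proof.* Suppose that $Z_0\supset\dots\supset Z_{r+1}$ is a chain for this family. Let $E_j$ be the $j$-dimensional space of affine functions that vanish on $Z_j$.

The function $g_i$ is affine on every cell of $\mathcal B$. For $z\in\Omega$, let $\Pi(z)$ be the set of its affine functions on the cells whose closure contains $z$. These are minorants of $g_i$ that are tight at $z$.

We claim that, for every regular $z\in Z_j$, the set $\Pi(z)$ contains a $j$-prism whose affine hull is a translate of $E_j$. This is clear for $j=0$.

Let $j\ge1$. By regularity, $g_i$ is affine on $Z_j$ near $z$. Hence all members of $\Pi(z)$ agree on $Z_j$, that is, they lie in one translate of $E_j$.

Choose regular points $z^+,z^-$ of $Z_{j-1}$ close to $z$ and on opposite sides of $Z_j$. Then $\Pi(z^\pm)\subset\Pi(z)$. By induction, each of $\Pi(z^\pm)$ contains a $(j-1)$-prism whose affine hull is a translate of $E_{j-1}$.

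If these translates were equal, $g_i$ would coincide with one affine function on neighbourhoods of $z^+$ and $z^-$ in $Z_{j-1}$. By convexity it would be affine on the convex hull of these neighbourhoods. This is impossible, because the hull crosses $Z_j$, which is a wall of a convex summand of $g_i$. The two translates are therefore distinct, and the union of the two prisms proves the claim.

Now let $z\in Z_{r+1}$ be the point that was probed. Every cell at $z$ contains a sample point, so $\Pi(z)\subset P_i$ by Lemma 3.5. Thus $P_i$ contains an $(r+1)$-prism, contrary to the assumption. □

**THEOREM 3.7.** *If the terms are separated and have prism rank at most $r$, then Algorithm 3.3 is a completion procedure.*

*Proof.* Whenever step 3 returns to step 2, a hyperplane has been added, two groups have merged, or some $A_G$ has grown while the groups stayed fixed. In the last case, Lemma 3.5 shows that a new piece of a term has become active in the sample. These events occur fewer than $2s^2+s$ times altogether, so step 4 is reached.

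Fix $i$. By Lemma 3.5 and convexity, $g_i\ge\max_{t\in T}a_i^t$.

Conversely, let $g_i$ coincide with an affine function $\alpha$ on a nonempty open subset of $\Omega$. By Lemma 2.8, some chain for $\{u_G\mid G\in\mathcal G_i\}$ ends in a set $Z$ on which $g_i=\alpha$. By Lemma 3.6 its length is at most $r$, so $Z$ was probed at some point $z$.

The point $z$ belongs to the full-dimensional polyhedron $\{g_i=\alpha\}$. Hence $g_i=\alpha$ on one of the cells of $\mathcal B$ at $z$. This cell contains a point $t\in T$, and Lemma 3.5 gives $\alpha=a_i^t$.

It follows that $g_i=\max_{t\in T}a_i^t$ on $\Omega$, and by continuity on $L$. Summing over $i$ gives (4). □

We can now state the main result.

**THEOREM 3.8.** *In each of the following cases, Algorithm 3.1 solves (P) exactly, with probability one, using at most $s-k+1$ MILP problems and evaluating $f$ only in $L$.*

*(i) If all terms have dimension at most a given $d\ge1$, then with Algorithm 3.2 it uses $s^{O(d)}$ evaluations. Each MILP has $s^{O(d)}$ additional variables and constraints.*

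*(ii) If the terms are separated and have prism rank at most a given $r\ge1$, then with Algorithm 3.3 it uses $s^{O(r)}$ evaluations. Each MILP has $O(s^3)$ additional variables and constraints.*

*In (ii) one may take $r=\lfloor\log_2m\rfloor$ if every term has at most $m\ge2$ pieces. For generic coefficients, (ii) applies with $r=1$.*

*Proof.* Correctness and the number of MILP problems follow from Theorems 3.1, 3.3 and 3.7.

The sample only grows. Hence the bounds on the number of changes in the two completion loops hold for the whole run. There are at most $s$ calls of the completion procedure, and so $O(s^2)$ rounds of probes in total.

In (i) we have $|\mathcal H|<s^2$. A round probes at most $s^{2d}$ sets with at most $s^{2d}$ points each. There are at most $s^{2d}$ spaces $E$, each with at most $s^{2d}$ cells.

In (ii) there are fewer than $s^2$ groups, and $|A_G|\le s$ by Lemma 3.5. Thus there are fewer than $s^4$ choices for each wall, and $|\mathcal B|<s^4$. A round probes at most $s^{4(r+1)}$ sets with at most $s^{4(r+1)}$ points each.

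The final sample therefore has $s^{O(d)}$ or $s^{O(r)}$ points, respectively. The algorithm scans $O(|T|^2)$ segments and triangles, and Lemma 2.6 bounds the cost of each scan. The last two statements follow from Lemma 2.4. □

The same counts bound the remaining work. It consists of $s^{O(d)}$ or $s^{O(r)}$ linear programs and linear algebra computations. Their size is polynomial in this quantity and in the size of the description of $L$.

## 4 Lower bounds and examples

In this section we show that the exponents in Theorem 3.8 have the right order. The competing algorithm may be randomized, may use unlimited computation, and knows $L$, $Y$ and $c$. Unless stated otherwise, it may evaluate $f$ anywhere in $\mathbb R^n$. An evaluation returns the subgradient of least norm.

A family of problems *requires $N$ evaluations* if every algorithm that solves each member with probability at least $1/2$ makes at least $N$ evaluations in the worst case.

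### 4.1 On hiding the minimizer

Let $p,K\ge2$. For $z\in\{1,\dots,K\}^p$ and $\xi\in\mathbb R^p$ define

$$\beta_z(\xi)=\max\{0,\tfrac13-\|\xi-z\|_\infty\}.$$

These functions have pairwise disjoint supports.

**LEMMA 4.1.** *Let $F:\mathbb R^p\to\mathbb R$ be a sum of convex functions, each depending on at most two coordinates. Suppose that $F-\beta_z$ is convex for every $z$. Then there are $L,Y,c$ with $n=O(p^2K^2)$, a coordinate $\mu$ of $x$, and a surjective affine map $\xi(x)$ such that the family of problems (P) with*

$$f(x)=(F-\beta_z)(\xi(x))-\mu$$

*requires $K^p/2-1$ evaluations.*

*Proof.* For each $j\le p$ take binary variables $y_{j1}\ge\dots\ge y_{j,K-1}$ and put $\xi_j=1+\sum_l y_{jl}$. For any two binary variables $y,y'$ with different first indices, add a variable $w$ satisfying

$$\max\{0,y+y'-1\}\le w\le\min\{y,y'\}.$$

Let $\mu$ range over a sufficiently large interval. The resulting polytope $L$ has nonempty interior.

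On $L\cap Y$ we have $w=yy'$, and $\xi$ ranges over $\{1,\dots,K\}^p$. Any function of one coordinate $\xi_j$ is affine in the binary variables on this set. Any function of two coordinates is therefore affine in the variables $y$ and $w$. Hence $F(\xi)$ coincides on $L\cap Y$ with an affine function $\lambda$.

Take $\mu-\lambda$ as the objective. Its minimum is $-1/3$, and it is attained only when $\xi=z$.

Fix the random choices of an algorithm that makes at most $N$ evaluations, and run it on $F(\xi)-\mu$. Each evaluation lies in the support of at most one $\beta_z$. For all other $z$ the run is unchanged, and its output is correct for at most one of them. For uniformly random $z$, the success probability is thus at most $(N+1)/K^p$. □

It remains to choose $F$ so that every $F-\beta_z$ is a small sum of maxima.

### 4.2 Example problem 1: overlapping terms

The next lemma shows that a large maximum can be subtracted from a sum of maxima of pairs at polynomial cost.

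**LEMMA 4.2.** *Let $\Lambda$ be a set of $M\ge3$ affine functions. Then*

$$\max_{a\in\Lambda}a+R=S,$$

*where $S$ is a sum of at most $3(M-2)^3$ maxima of pairs from $\Lambda$, with repetitions allowed, and $R$ is a sum of at most $3(M-2)^3$ maxima of at most $M^2$ affine functions each.*

*Proof.* Divide $\Lambda$ into three parts whose sizes differ by at most one, and let $A,B,C$ be their maxima. We use the identity

$$\begin{aligned}&\max\{A,B,C\}+\max\{A+B,\,A+C,\,B+C\}\\&\qquad=\max\{A,B\}+\max\{A,C\}+\max\{B,C\}.\end{aligned}$$

Both sides equal $2A+B$ when $A\ge B\ge C$. This is the classical decomposition of a hexagon into two triangles or three segments.

The second summand on the left is a maximum of at most $M^2$ affine functions, and we put it into $R$. We treat the three maxima on the right recursively until only pairs remain.

Each of the three subsets has size $M'\le\lceil2M/3\rceil$, so $M'-2\le\frac23(M-2)$. For $M=3$ we get three pairs. For $M\ge4$, induction gives at most

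$$3\cdot3\bigl(\tfrac23(M-2)\bigr)^3\le3(M-2)^3$$

pairs. Here a subset of size two contributes one pair, which is within the bound used for it. The terms of $R$ correspond to the internal nodes of the recursion tree, and these are fewer than the leaves. □

**THEOREM 4.3.** *For all $p,K\ge2$ there is a family of problems (P), with terms of dimension at most $p+1$ and with $s=O(p^2K^2+p^5)$, that requires $K^p/2-1$ evaluations. For $K=2$ the problems can be taken to be minimizations of sums of maxima with $O(p^5)$ pieces over $\{0,1\}^p$.*

*Proof.* Let $\Lambda$ consist of the zero function and the functions

$$\pm(\xi_j-l)-\tfrac13,\qquad 1\le j\le p,\quad 1\le l\le K.$$

Let $\Lambda_z$ consist of the $2p$ functions with $l=z_j$. Then

$$\beta_z=\max_{a\in\Lambda_z\cup\{0\}}a-\max_{a\in\Lambda_z}a.$$

Define

$$F=24p^3\sum_{\{a,a'\}\subset\Lambda}\max\{a,a'\}.$$

Apply Lemma 4.2 to $\Lambda_z\cup\{0\}$ and denote the resulting functions by $R_z$ and $S_z$. Then

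$$F-\beta_z=(F-S_z)+R_z+\max_{a\in\Lambda_z}a.$$

No pair occurs in $S_z$ more than $24p^3$ times. Hence $F-S_z$ is a nonnegative combination of $O(p^2K^2)$ maxima of pairs. The function $R_z$ has $O(p^5)$ pieces. All pieces are affine functions of $\xi$, so all terms have dimension at most $p+1$. Lemma 4.1 gives the lower bound.

For $K=2$, each reflection $\xi_j\mapsto3-\xi_j$ permutes $\Lambda$. Thus $F$ is constant on $\{1,2\}^p$. The variables $w$ can then be omitted and the objective can be taken to be $\mu$. □

If $K$ exceeds a suitable constant times $p^2$, then $s\le K^3$. With $d=p+1$, the lower bound is at least $\frac12s^{(d-1)/3}-1$. This matches Theorem 3.8 (i).

For $K=2$, a solver that sees the terms needs $O(p^5)$ iterations. A solver that sees only their sum needs essentially as many evaluations as complete enumeration.

### 4.3 Example problem 2: separated terms

The logarithm in the bound for separated terms is also necessary.

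**THEOREM 4.4.** *Let $p\ge2$ and $K\ge4^p$. There is a family of problems (P) that requires $K^p/2-1$ evaluations and in which the terms are separated, each term has at most $4^p$ pieces and prism rank at most $p+1$, and $s\le K^2$.*

*Proof.* Let $\Gamma$ consist of the functions $\frac13\pm(\xi_j-l)$, where $1\le j\le p$ and $1\le l\le K$. Let $\Gamma_z$ consist of those with $l=z_j$. Write $a_+=\max\{0,a\}$ and put $F=\sum_{a\in\Gamma}a_+$.

Since $\beta_z=\min_{a\in\Gamma_z}a_+$, we have

$$F-\beta_z=\sum_{a\in\Gamma\setminus\Gamma_z}a_+\;+\;\max_{I\subsetneq\Gamma_z}\ \sum_{a\in I}a. \tag{8}$$

Indeed, if all members of $\Gamma_z$ are positive, the best proper subset omits a smallest one. Otherwise the positive members form a best proper subset.

The last term of (8) has fewer than $4^p$ pieces. Its kink hyperplanes are among

$$\xi_j=z_j\pm\tfrac13,\qquad \xi_j=z_j,\qquad \xi_j-z_j=\pm(\xi_{j'}-z_{j'})\quad(j\ne j').$$

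The other terms have the pairwise distinct kink hyperplanes $\xi_j=l\pm\frac13$ with $l\ne z_j$, and they have no ridges. Hence the terms are separated. This property is preserved under composition with a surjective affine map.

The prism ranks are at most $p+1$ by Lemma 2.4, and $s\le4pK+4^p\le K^2$. Lemma 4.1 completes the proof. □

With $m=4^p$, the lower bound is at least $\frac12s^{(\log_2m)/4}-1$. This matches Theorem 3.8 (ii).

### 4.4 Comparison to αECP

The αECP algorithm evaluates the constraints only at MILP solutions. ESH also evaluates them along a line search, but keeps only the hyperplane at the boundary point. The following example shows that the information needed for disaggregation may lie entirely in the discarded evaluations. We let the binary variables take the values $\pm1$ and put $L=[-1,1]^n$.

**THEOREM 4.5.** *Let $n\ge2$ be a power of two. There is a family of problems (P), with fewer than $2n^2$ separated terms of two pieces each, that has the following properties.*

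*(i) If evaluations are allowed only within $\ell_1$-distance $1/4$ of $\{-1,1\}^n$, then $2^{n-1}-1$ evaluations are required.*

*(ii) Every $x\in L$ with $f(x)\ge0$ lies within this distance of $\{-1,1\}^n$.*

*Proof.* Define

$$\phi(\tau)=2\sum_{l=1}^n\bigl[(\tau-l+\tfrac12)_++(-\tau-l+\tfrac12)_+\bigr].$$

This is the maximum of the tangents to $\tau^2$ at the integers $-n,\dots,n$.

Take an $n\times n$ Hadamard matrix whose first row consists of ones. For $z\in\{-1,1\}^n$, multiply its columns by the entries of $z$, and call the resulting rows $h_1=z,h_2,\dots,h_n$. Then $\sum_jh_jh_j^T=nI$. Put

$$f(x)=\sum_{j=1}^n\phi(h_j^Tx)-2(z^Tx-n+\tfrac12)_+-n^2+\tfrac12.$$

The subtraction deletes one of the $2n^2$ terms, and the constant can be absorbed into another. The remaining terms have distinct kink hyperplanes.

Let $v\in\{-1,1\}^n$ with $v\ne z$, and let $\|x-v\|_1<1/2$. The deleted term vanishes at $x$. Each $h_j^Tx$ is within less than $1/2$ of the integer $h_j^Tv$. Therefore

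$$f(x)=2n\,v^Tx-2n^2+\tfrac12,$$

which does not depend on $z$. In particular $f(v)=1/2$, whereas $f(z)=-1/2$. Thus $z$ is the only feasible point, and each permitted evaluation tests only one candidate for it. The counting argument of Lemma 4.1 gives (i).

Since $\phi(\tau)\le\tau^2$, we have $f(x)\le n\|x\|_2^2-n^2+\frac12$. If $x\in L$ and $f(x)\ge0$, then

$$\sum_j(1-|x_j|)\le\sum_j(1-x_j^2)\le\frac1{2n}\le\frac14.$$

This proves (ii). □

Algorithm 3.1 solves these problems with at most $2n^2$ MILP problems and polynomially many evaluations.

### 4.5 On smooth terms

Piecewise linearity cannot simply be dropped from Theorem 3.8. For $z\in\{-1,1\}^n$ consider

$$\|x\|_2^2-\tfrac1n\bigl((z^Tx-\tfrac n2)_+\bigr)^2.$$

In an orthonormal basis beginning with $z/\sqrt n$, this is a sum of $n$ differentiable convex functions of one variable. Its only minimizer over $\{-1,1\}^n$ is $z$.

For fixed $x\in[-1,1]^n$ and uniformly random $z$, Hoeffding's inequality shows that $z^Tx>n/2$ with probability at most $e^{-n/8}$. Outside this event, the value and the gradient are those of $\|x\|_2^2$. Thus $\frac12e^{n/8}-1$ evaluations are required when evaluations are confined to the cube.

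## 5 Concluding remarks

In this paper the ESH algorithm was equipped with procedures that compute the disaggregated cutting plane model of a sum of maxima of affine functions from evaluations of the sum alone. The bound on the number of MILP problems is the same as after disaggregation by hand. The number of evaluations is polynomial for generic coefficients and for terms of fixed dimension, and quasi-polynomial for all separated terms. The exponents $d$ and $\log m$ are optimal up to constant factors. Without restrictions on the terms, hiding them can make the problem exponentially harder.

The results concern exact evaluations and require a correct bound on the dimension or the prism rank. We have not tried to minimize the constants in the exponents, and we make no claim about practical running times. It remains open how the completion procedures should be adapted to inexact subgradients, and whether the condition on ridges can be removed from Theorem 3.8 (ii).
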